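\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\dist}{\operatorname{dist}}

\title{Learning the Metric with $\tO(n+d)$ Gradients\\ for Stochastic Variance Reduced Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We propose a preconditioning technique for minimizing an average of $n$ smooth convex functions on $\R^d$ plus a convex regularizer. At condition number $\kappa$, the SVRG-SD method of Shang et al.\ is guaranteed to converge with $O((n+\kappa)\log(1/\epsilon))$ component gradients, and accelerated methods replace $\kappa$ by $\sqrt{n\kappa}$. We show that $\tO(n+d)$ component gradients suffice to approximate the Hessian of the average spectrally. The components may have any rank, and no second-order smoothness is assumed. In the resulting metric, the convergence rate is governed by the conditioning of the problem in the best, unknown, Euclidean norm. For quadratic losses with any convex regularizer, the total cost is $\tO(n+d)+O(n\log(1/\epsilon))$, in which $\kappa$ appears only inside logarithms. We also treat non-strongly convex problems. Finally, we prove lower bounds for all randomized algorithms, which determine the complexity of quadratic finite sums in all four parameters $n,d,\kappa,\epsilon$ up to factors polylogarithmic in $nd\kappa$.
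\end{abstract}

\section{Introduction}
Variance reduction makes stochastic gradient methods converge linearly on strongly convex (SC) finite sums. SVRG~\cite{svrg} and SAGA~\cite{saga} reach relative accuracy $\epsilon$ with $O((n+\kappa)\log(1/\epsilon))$ component gradients. Shang et al.~\cite{sd} added momentum and a sufficient decrease step to SVRG. Their main theorem gives a smaller contraction factor per epoch and a complexity of the same order.

Accelerated methods lower the complexity to $O((n+\sqrt{n\kappa})\log(1/\epsilon))$~\cite{lanzhou,katyusha}. Later work sharpened the logarithms~\cite{hannah,vrada} and the constants~\cite{shift}. The term $\sqrt{n\kappa}$ is necessary when the dimension $d$ is unrestricted~\cite{ws}. In low dimension it remains necessary for oblivious methods, whose update rules do not depend on the observed gradients~\cite{arjevani}. A polynomial improvement must therefore use the dimension and must learn from the gradients.

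\textbf{Challenges and Main Contributions.} The natural object to learn is the Hessian of the average. One product with this matrix costs a pass over the data, so recovering it costs about $nd$ component gradients. Sampling $\tO(d)$ representative components and recovering each of them still costs about $d^2$. Already for quadratic components, we know of no earlier bound better than $\tO(n+\min\{\sqrt{n\kappa},nd,d^2\})$. Our approach is to recover a different, random part of each component. The contributions are as follows.
\begin{itemize}
\item For arbitrary smooth convex components, we compute a spectral approximation of a locally averaged Hessian from $\tO(n+d)$ component gradients (Theorem~\ref{thm:sketch}).
\item Under the assumptions of~\cite{sd}, we obtain the contraction factor $3/4$ with epochs of cost $O(n+\sqrt{n\widehat\kappa})$ (Theorem~\ref{thm:sc}). Here $\widehat\kappa\le\min\{\kappa,3n\varrho^2\}$, where $\varrho$ is the condition number of the average in the best Euclidean norm. Quadratic losses have $\varrho=1$. For example, when $n=d$ and $\kappa=d^3$, their cost falls from $\tO(d^2)$ to $\tO(d)$.
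\item We extend the result to non-SC problems (Theorem~\ref{thm:nsc}) and to objectives whose Hessian is only locally stable (Proposition~\ref{prop:local}).
\item We prove that the complexity of quadratic finite sums is
\[
\min\Big\{(n+\sqrt{n\kappa})\log\tfrac1\epsilon,\ \ d+n\log\tfrac1\epsilon,\ \ nd\Big\}
\]
up to factors polylogarithmic in $nd\kappa$ (Theorem~\ref{thm:lower}). The middle term is attained by our method.
\end{itemize}
All these results count oracle calls. Arithmetic cost is discussed in Section~\ref{sec:impl}.

\section{Preliminary and Related Work}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_M^2=x^TMx$ for $M\succ0$. A convex function $g$ is $a$-strongly convex in $\|\cdot\|_M$ if $g-\frac a2\|\cdot\|_M^2$ is convex. It is $a$-smooth in $\|\cdot\|_M$ if $\frac a2\|\cdot\|_M^2-g$ is convex. The problem is
\begin{equation}\label{eq:problem}
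\min_{x\in\R^d}F(x)=f(x)+r(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),
\end{equation}
where $r$ is a known proper closed convex function. A \emph{call} returns $f_i(x)$ and $\nabla f_i(x)$ for one pair $(i,x)$. All other computation, including computation with $r$, is exact and uncharged. We keep the two assumptions of~\cite{sd}.

\begin{assumption}\label{as:smooth}
Every $f_i$ is convex and has an $L$-Lipschitz gradient.
\end{assumption}
\begin{assumption}\label{as:sc}
$F$ is $\mu$-strongly convex in $\|\cdot\|$.
\end{assumption}

Decreasing $\mu$ if necessary, we assume $\kappa=L/\mu\ge1$. We denote a minimizer by $x^*$ and put $F^*=F(x^*)$. In our own bounds, $\tO$ hides powers of $\log(2nd\kappa)$. The following parameters describe the conditioning of the problem in other norms.

\begin{definition}\label{def:adm}
A pair $(\varrho,\chi)$ is \emph{admissible} if there is a matrix $M\succ0$ such that, in $\|\cdot\|_M$, the function $f+\frac\mu2\|\cdot\|^2$ is $1$-strongly convex and $\varrho$-smooth, and every $f_i$ is $\chi$-smooth.
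\end{definition}

The algorithm is not given $M$. The definition imposes no further assumption, since $M=\mu I$ shows that $(\kappa+1,\kappa)$ is admissible. One can always take $\chi\le n\varrho$, because $nf-f_i$ is convex. If $f$ is quadratic, then $M=\nabla^2f+\mu I$ gives $\varrho=1$. More generally, suppose $f_i(x)=\phi_i(A_ix)$, where each $\phi_i$ is $1$-strongly convex and $\varrho$-smooth. Then $M=\frac1n\sum_iA_i^TA_i+\mu I$ shows that $(\varrho,n\varrho)$ is admissible, whatever the matrices $A_i$ are.

\subsection{SVRG-SD and Katyusha}
By~\cite[Theorem 1 and Corollary 1]{sd}, an epoch of SVRG-SD with $m$ inner steps contracts the expected gap by
\[
\rho=\frac{1}{7+18\widehat\beta}\Big(2+\frac9m+\frac{171\kappa}{2m}\Big).
\]
The quantity $\widehat\beta\ge0$ records the gain from rescaling the iterates. No positive lower bound on it is proved, so the guarantee requires $m$ of order $\kappa$. For non-SC problems, the rate after $S$ epochs is $O(1/S)$. We use the following accelerated result as a subroutine.

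\begin{lemma}[{\cite[Theorem 2.1]{katyusha}}]\label{lem:kat}
Suppose every $f_i$ is convex and $L'$-smooth, and $r$ is $\sigma$-strongly convex. Started at $y\in\operatorname{dom}r$, Katyusha uses $O(n+\sqrt{nL'/\sigma})$ calls to return $x$ with $\E F(x)-F^*\le\frac12(F(y)-F^*)$.
\end{lemma}

\subsection{Preconditioning and Matrix Sparsification}
Sketched preconditioners were combined with variance reduction in~\cite{gonen,promise}, and leverage score sampling was used to speed up regression in~\cite{leverage}. The distributed regression protocol of~\cite{ghadiri} communicates about $n+d$ vectors among $n$ machines, and is the closest analogue of our bound. These works either read the rows of a data matrix or pay for products with a whole batch of component Hessians. A gradient oracle gives no access to rows or to a square root of a component Hessian. Incremental quasi-Newton methods~\cite{iqn} use only gradients, but they learn all $n$ Hessians and their superlinear guarantees are local.

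Our procedure is built from known devices. It uses symmetric rank-one updates along chosen directions, as in greedy quasi-Newton methods~\cite{greedy}. It counts the updates by a determinant, as in online row sampling~\cite{online}. It removes bias by random truncation~\cite{rhee}, and controls the error by a matrix martingale, as in resparsification~\cite{resparse}. The new point is that discarding the \emph{unlearned remainder} of each component at random lets all $n$ components share one budget of $\tO(d)$ updates.

\section{Variance Reduction with a Learned Metric}
We first explain how gradients provide Hessian-vector products. We then describe the sketch and the resulting method, VR-LM.

\subsection{Products from Gradient Differences}
By Assumption~\ref{as:smooth}, $\nabla^2f_i$ exists almost everywhere and lies between $0$ and $LI$. It need not be continuous, so gradient differences at a fixed step length need not be consistent with any one matrix. A random step length resolves this difficulty, as in quantitative differentiation~\cite{dorronsoro}.

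\begin{lemma}\label{lem:prod}
Let Assumption~\ref{as:smooth} hold. Fix $x_0\in\R^d$, numbers $b,\nu,\delta>0$ and an integer $N$. There is a randomized procedure with the following properties. Its set-up makes no calls and determines a probability density $\pi$ supported in $x_0+[-b,b]^d$. Put $H_i=\int\nabla^2f_i(x)\pi(x)\,dx$. The procedure answers a request $(i,v)$ with a vector $\operatorname{prod}(i,v)$, using two calls. With probability at least $1-\delta$, the first $N$ requests, which may be chosen adaptively, all satisfy
\begin{equation}\label{eq:accurate}
\|\operatorname{prod}(i,v)-H_iv\|\le\nu\|v\|.
\end{equation}
\end{lemma}

We write $H=\frac1n\sum_iH_i$. For quadratic components $H=\nabla^2f$, and an ordinary gradient difference gives exact products.

\subsection{Our Sketching Technique}
Algorithm~\ref{alg:sketch} visits each component once and maintains a matrix $B$. During visit $i$, the matrix $C$ is the part of $H_i$ learned so far, and the remainder $H_i-C$ carries a weight $w$. A few power iterations look for a direction in which the weighted remainder is not small relative to $B$. If one is found, a rank-one piece is moved from the remainder to $B$. Otherwise a fair coin decides whether the remainder is discarded or its weight is doubled.

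For an accuracy $\gamma\in(0,\frac12]$ and a failure probability $\delta\in(0,\frac12]$, set
\begin{equation}\label{eq:params}
\begin{gathered}
p=\Big\lceil\log_2\frac{4n}\delta\Big\rceil,\qquad
\tau=\frac{\gamma^2}{35\,p\ln(8d/\delta)},\qquad
Q=1+\Big\lfloor\frac{8d}\tau\ln(6\kappa)\Big\rfloor,\\
J=\Big\lceil\log_{3/2}\frac{4\sqrt d\,(np+Q)}\delta\Big\rceil,\qquad
W=\frac{2^p}n,\qquad
\nu=\frac{\mu\tau(2/3)^J}{4QW}.
\end{gathered}
\end{equation}

\begin{algorithm}[t]
\caption{Sketch}\label{alg:sketch}
\begin{algorithmic}[1]
\REQUIRE a point $x_0$ and numbers $b,\gamma,\delta$.
\STATE Set up Lemma~\ref{lem:prod} with $\nu$ from \eqref{eq:params}, $N=J(np+Q)$ and failure probability $\delta/4$. Set $B=\mu I$.
\FOR{$i=1,\dots,n$}
\STATE $C=0$.
\FOR{$l=0,\dots,p-1$}
\STATE $w=2^l/n$.
\REPEAT
\STATE Begin a \emph{test}: draw $u$ uniformly from the unit sphere and set $v=B^{-1/2}u$.
\FOR{$j=1,\dots,J$}
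\STATE $y=\operatorname{prod}(i,v)-Cv$ and $t=\|y\|_{B^{-1}}$.
\STATE If $wt\ge\tau$, \emph{update} $C\leftarrow C+\frac{yy^T}{4t}$ and $B\leftarrow B+w\frac{yy^T}{4t}$, and end the test.
\STATE Otherwise set $v=B^{-1}y/t$ (keep $v$ if $t=0$).
\ENDFOR
\UNTIL{a test ends without an update}
\STATE Toss a fair coin. On tails, proceed to the next $i$.
\ENDFOR
\ENDFOR
\ENSURE $B$. Stop early and return $B$ if the total number of updates reaches $Q$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sketch}
Let Assumption~\ref{as:smooth} hold, let $0<\mu\le L$, and put $\Lambda=\log(2nd\kappa/(\gamma\delta))$. Algorithm~\ref{alg:sketch} makes $O(n\Lambda^2+d\Lambda^4/\gamma^2)$ calls. With probability at least $1-\delta$, its output satisfies
\begin{equation}\label{eq:spectral}
(1-\gamma)(H+\mu I)\preceq B\preceq(1+\gamma)(H+\mu I).
\end{equation}
\end{theorem}

Lemma~\ref{lem:prod} and Theorem~\ref{thm:sketch} are proved in Appendices A and B.

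\subsection{Acceleration and Sufficient Decrease}
Algorithm~\ref{alg:main} converts the sketch into a metric $P$. Assumption~\ref{as:sc} concerns only the sum $F$, whereas Lemma~\ref{lem:kat} needs a strongly convex regularizer. Each epoch is therefore an approximate proximal point step, as in~\cite{frostig}.

\begin{algorithm}[t]
\caption{VR-LM}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\tx^0\in\operatorname{dom}r$, an admissible pair $(\varrho,\chi)$, $\delta$, and the number of epochs $S$.
\STATE Compute $B$ by Algorithm~\ref{alg:sketch} with $x_0=\tx^0$, $b=1$ and $\gamma=1/2$.
\STATE $P=\mu I+\frac{2}{3\varrho}B$ and $\widehat\kappa=\min\{\kappa,3\varrho\chi\}$.
\FOR{$s=1,\dots,S$}
\STATE $F_s=F+\frac16\|\cdot-\tx^{s-1}\|_P^2$.
\STATE Apply Lemma~\ref{lem:kat} to $F_s$ from $\tx^{s-1}$, in the variable $P^{1/2}x$, with $L'=\widehat\kappa$ and $\sigma=1/3$. Call the result $x^s$.
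\STATE $\tx^s=x^s$ if $F_s(x^s)\le F(\tx^{s-1})$, and $\tx^s=\tx^{s-1}$ otherwise.
\ENDFOR
\ENSURE $\tx^S$.
\end{algorithmic}
\end{algorithm}

Line 6 enforces a sufficient decrease condition, whether or not the sketch succeeds.

\begin{property}\label{prop:sd}
On every run, $F(\tx^s)\le F(\tx^{s-1})-\frac16\|\tx^s-\tx^{s-1}\|_P^2$ for all $s$.
\end{property}

\section{Convergence Analysis}
We state the guarantees for SC and non-SC problems, and then the lower bounds. The proofs are in Appendices C and D.

\subsection{Convergence Property for SC Problems}

\begin{theorem}[SC]\label{thm:sc}
Let Assumptions~\ref{as:smooth} and~\ref{as:sc} hold, let $(\varrho,\chi)$ be admissible, and put $\Lambda=\log(2nd\kappa/\delta)$. VR-LM makes $O(n\Lambda^2+d\Lambda^4)$ calls for the sketch and
\[
O\Big(n+\sqrt{n\min\{\kappa,\varrho\chi\}}\Big)
\]
calls per epoch. With probability at least $1-\delta$, the matrix $B$ is such that, for every $S$,
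\[
\E\big[F(\tx^S)-F^*\mid B\big]\le(3/4)^S\,[F(\tx^0)-F^*].
\]
\end{theorem}

We say that $x$ has \emph{relative accuracy} $\epsilon$ if $F(x)-F^*\le\epsilon[F(\tx^0)-F^*]$, and we write $\ell=\ln(1/\epsilon)$.

\begin{corollary}\label{cor:sc}
Let Assumptions~\ref{as:smooth} and~\ref{as:sc} hold and let $\epsilon\le1/2$. With probability at least $9/10$, VR-LM reaches relative accuracy $\epsilon$ within
\begin{enumerate}
\item[(a)] $\tO(n+d)+O(n\varrho\,\ell)$ calls, for any admissible $\varrho$;
\item[(b)] $\tO(n+d)+O(n\ell)$ calls, if $f$ is quadratic;
\item[(c)] $\tO(n+d)+O((n+\sqrt n\,\kappa_*)\ell)$ calls, if in some unknown Euclidean norm $f$ is $1$-strongly convex and every $f_i$ is $\kappa_*$-smooth.
\end{enumerate}
\end{corollary}

An epoch never has a higher order of cost than the accelerated bound $n+\sqrt{n\kappa}$. The total cost is polynomially smaller whenever $d+n\varrho$ is polynomially smaller than $\sqrt{n\kappa}$. When the sketch does not pay for itself, taking $P=\mu I$ and $\widehat\kappa=\kappa$ recovers the accelerated bound without it.

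\subsection{Convergence Property for Non-SC Problems}

\begin{theorem}[Non-SC]\label{thm:nsc}
Let Assumption~\ref{as:smooth} hold, with $\|\tx^0-x^*\|\le R$ and $F(\tx^0)-F^*\le\Delta$. Let $0<\epsilon\le\min\{\Delta,LR^2\}$, and let $(\varrho,\chi)$ be admissible for $\mu=\epsilon/R^2$. Run VR-LM with the regularizer $r+\frac\mu2\|\cdot-\tx^0\|^2$. With probability at least $9/10$, it finds $x$ with $F(x)-F^*\le\epsilon$ within
\[
O\Big((n+d)\log^4\frac{2ndLR^2}\epsilon+\Big(n+\sqrt{n\min\{LR^2/\epsilon,\varrho\chi\}}\Big)\log\frac{2\Delta}\epsilon\Big)
\]
calls.
\end{theorem}

For a quadratic loss, as in Lasso, we have $\varrho\chi\le n$ for every $\epsilon$. The dependence on $1/\epsilon$ is then polylogarithmic. By comparison, it is $1/\epsilon$ in~\cite{sd} and $1/\sqrt\epsilon$ in~\cite{katyusha,vrada}.

\subsection{Optimality for Quadratic Problems}
Consider all instances of \eqref{eq:problem} on $\R^d$ that have quadratic components and satisfy Assumptions~\ref{as:smooth} and~\ref{as:sc}. Let $T^*$ be the least $T$ such that some randomized algorithm with at most $T$ calls reaches relative accuracy $\epsilon$ on each of them with probability at least $9/10$. The algorithm may choose its indices and points in any way.

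\begin{theorem}\label{thm:lower}
There are absolute constants $c,C,\epsilon_0>0$ such that, for all $n,d\ge1$, $\kappa\ge3$ and $\epsilon\le\epsilon_0$,
\[
\frac{c\,\Psi}{\log(2nd)}\le T^*\le C\,\Psi\log^4(2nd\kappa),
\qquad
\Psi=\min\big\{(n+\sqrt{n\kappa})\ell,\ d+n\ell,\ nd\big\}.
\]
The lower bound already holds for $r=0$.
\end{theorem}

Thus, for quadratic components with $\kappa\ge n$, the term $\sqrt{n\kappa}\,\ell$ is needed only when the dimension is at least of that order, up to logarithmic factors. The proof adapts to finite sums the Wishart conditioning argument of~\cite{braverman} and the Gaussian conditioning argument of~\cite{simchowitz}.

\section{Extensions and Implementations}

\subsection{Locally Stable Hessians}
For losses such as the logistic loss, $\varrho$ can be large even though the Hessian changes slowly. The sketch can then be refreshed inside a trust region Newton method of the kind analyzed in~\cite{stable}.

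\begin{proposition}\label{prop:local}
Let Assumptions~\ref{as:smooth} and~\ref{as:sc} hold, and let $f$ be twice continuously differentiable. Suppose that, for a known norm $|\cdot|$ and radius $R_0$,
\[
\nabla^2f(u)+\mu I\preceq2\,(\nabla^2f(v)+\mu I)\qquad\text{whenever }|u-v|\le2R_0.
\]
Let $D$ bound $|x-x^*|$ on $\{x:F(x)\le F(\tx^0)\}$, and put $S=\lceil25\max\{1,D/R_0\}\,\ell\rceil$. Then relative accuracy $\epsilon$ can be reached with probability at least $9/10$ using $O(S(n+d)\log^4(2nd\kappa S))$ calls.
\end{proposition}

Each Newton step thus costs about $n+d$ calls, compared with $nd$ for a finite-difference Hessian. The proof is in Appendix E.

\subsection{Implementation}\label{sec:impl}
Algorithm~\ref{alg:sketch} stores $C$ and a factorization of $B$. Any factor of $B$ can replace $B^{1/2}$ in line 7. It therefore needs $O(d^2)$ memory and $O(d^2)$ arithmetic operations per product. The proximal steps of Algorithm~\ref{alg:main} are taken in $\|\cdot\|_P$. They make no calls, but can cost more arithmetic than Euclidean proximal steps. The method is thus suited to components whose gradients are expensive, such as large blocks of data. When the components have rank one and the data are explicit, the methods of~\cite{gonen,leverage} are the natural choice.

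The step lengths in Lemma~\ref{lem:prod} can be exponentially small, so the general result relies on exact arithmetic. A polynomially small step gives \eqref{eq:accurate} when the component Hessians are Lipschitz.

If $\varrho$ is unknown, one can compute $B$ once and try $\varrho=1,2,4,\dots$ with $\chi=n\varrho$, running $O(\ell)$ epochs for each guess. By Property~\ref{prop:sd}, a wrong guess cannot increase $F$. The first admissible guess is completed within the budget of Corollary~\ref{cor:sc}(a).

\section{Conclusions \& Future Work}
The Hessian of a convex finite sum can be approximated with $\tO(n+d)$ component gradients. This removes the polynomial dependence on $\kappa$ from the guarantees of SVRG-SD and of accelerated methods whenever the average is well conditioned in some Euclidean norm. For quadratic components it settles the oracle complexity up to logarithmic factors.

When the average is badly conditioned in every Euclidean norm, Theorem~\ref{thm:sc} gives no gain over acceleration. We do not know whether $\varrho\chi$ can be replaced by $\chi$, which would match a method that is given the best norm in advance. Reducing the logarithmic factors and evaluating the method experimentally are also left for future work.

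\begin{thebibliography}{99}\small
\bibitem{svrg} R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{NIPS}, 2013.
\bibitem{saga} A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. In \emph{NIPS}, 2014.
\bibitem{sd} F. Shang, Y. Liu, K. Zhou, J. Cheng, K. K. W. Ng, and Y. Yoshida. Guaranteed sufficient decrease for stochastic variance reduced gradient optimization. In \emph{AISTATS}, 2018.
\bibitem{lanzhou} G. Lan and Y. Zhou. An optimal randomized incremental gradient method. \emph{Math. Program.}, 171, 2018.
\bibitem{katyusha} Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. \emph{J. Mach. Learn. Res.}, 18, 2018.
\bibitem{hannah} R. Hannah, Y. Liu, D. O'Connor, and W. Yin. Breaking the span assumption yields fast finite-sum minimization. In \emph{NeurIPS}, 2018.
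\bibitem{vrada} C. Song, Y. Jiang, and Y. Ma. Variance reduction via accelerated dual averaging for finite-sum optimization. In \emph{NeurIPS}, 2020.
\bibitem{shift} K. Zhou, A. M.-C. So, and J. Cheng. Boosting first-order methods by shifting objective: New schemes with faster worst-case rates. In \emph{NeurIPS}, 2020.
\bibitem{ws} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NIPS}, 2016.
\bibitem{arjevani} Y. Arjevani and O. Shamir. Dimension-free iteration complexity of finite sum optimization problems. In \emph{NIPS}, 2016.
\bibitem{gonen} A. Gonen, F. Orabona, and S. Shalev-Shwartz. Solving ridge regression using sketched preconditioned SVRG. In \emph{ICML}, 2016.
\bibitem{promise} Z. Frangella, P. Rathore, S. Zhao, and M. Udell. PROMISE: Preconditioned stochastic optimization methods by incorporating scalable curvature estimates. \emph{J. Mach. Learn. Res.}, 25, 2024.
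\bibitem{leverage} N. Agarwal, S. Kakade, R. Kidambi, Y. T. Lee, P. Netrapalli, and A. Sidford. Leverage score sampling for faster accelerated regression and ERM. In \emph{ALT}, 2020.
\bibitem{ghadiri} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. In \emph{STOC}, 2024.
\bibitem{iqn} A. Mokhtari, M. Eisen, and A. Ribeiro. IQN: An incremental quasi-Newton method with local superlinear convergence rate. \emph{SIAM J. Optim.}, 28, 2018.
\bibitem{greedy} A. Rodomanov and Y. Nesterov. Greedy quasi-Newton methods with explicit superlinear convergence. \emph{SIAM J. Optim.}, 31, 2021.
\bibitem{online} M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. In \emph{APPROX/RANDOM}, 2016.
\bibitem{rhee} C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, 63, 2015.
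\bibitem{resparse} R. Kyng, J. Pachocki, R. Peng, and S. Sachdeva. A framework for analyzing resparsification algorithms. In \emph{SODA}, 2017.
\bibitem{dorronsoro} J. R. Dorronsoro. A characterization of potential spaces. \emph{Proc. Amer. Math. Soc.}, 95, 1985.
\bibitem{frostig} R. Frostig, R. Ge, S. M. Kakade, and A. Sidford. Un-regularizing: Approximate proximal point and faster stochastic algorithms for empirical risk minimization. In \emph{ICML}, 2015.
\bibitem{braverman} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In \emph{COLT}, 2020.
\bibitem{simchowitz} M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In \emph{STOC}, 2018.
\bibitem{stable} S. P. Karimireddy, S. U. Stich, and M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.
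\bibitem{tropp} J. A. Tropp. Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.}, 16, 2011.
\bibitem{muirhead} R. J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{hmt} N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Rev.}, 53, 2011.
\end{thebibliography}

\newpage
\begin{center}\Large\bf Supplementary Materials\end{center}

\section*{Appendix A: Proof of Lemma~\ref{lem:prod}}
\begin{proof}
Fix $a\in(0,\frac12)$ and an integer $K$, to be chosen at the end. Let $U_1,U_2,\dots$ be independent and uniform on $[-1,1]^d$. Put
\[
\sigma_j=ba^{2j},\qquad X_k=x_0+\sum_{j\le k}\sigma_jU_j,\qquad T_k=\sum_{j>k}\sigma_jU_j,\qquad f_{i,k}(x)=\E f_i(x+T_k).
\]
Since $T_k$ has a density, $f_{i,k}$ has the continuous Hessian $H_{i,k}(x)=\E\nabla^2f_i(x+T_k)$, which lies between $0$ and $LI$. The sequence $H_{i,k}(X_k)$, $k\ge0$, is a martingale bounded by $L\sqrt d$ in Frobenius norm. Its increments are orthogonal, so
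\begin{equation}\label{eq:energy}
\sum_{k\ge0}\E\|H_{i,k+1}(X_{k+1})-H_{i,k}(X_k)\|_F^2\le dL^2.
\end{equation}

The set-up draws $k$ uniformly from $\{0,\dots,K-1\}$ and then draws $X_k$. Let $\pi$ be the conditional density of $X_k+T_k$. It is supported in $x_0+[-b,b]^d$, and $H_i=H_{i,k}(X_k)$. Define
\[
e=\sum_{i=1}^n\E\big[\|H_{i,k+1}(X_{k+1})-H_i\|_F\bigm|k,X_k\big].
\]
By \eqref{eq:energy} and the Cauchy--Schwarz inequality, $\E e\le nL\sqrt{d/K}$.

By scaling, it suffices to answer requests with $\|v\|=1$. Draw a fresh $U$ uniformly from $[-1,1]^d$, put $Y=X_k+\sigma_{k+1}U$ and $h=a\sigma_{k+1}$, and return
\[
\operatorname{prod}(i,v)=\frac{\nabla f_i(Y+hv)-\nabla f_i(Y)}h.
\]
We have $\|T_{k+1}\|\le2\sqrt d\,\sigma_{k+2}=2\sqrt d\,ah$. Replacing $f_i$ by $f_{i,k+1}$ therefore changes this quotient by at most $4L\sqrt d\,a$, and turns it into $\int_0^1H_{i,k+1}(Y+thv)\,v\,dt$.

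Condition on the history before this request. For $t\in[0,1]$, the laws of $Y+thv$ and $Y$ are at total variation distance at most $h\|v\|_1/(2\sigma_{k+1})\le\sqrt d\,a$. Moreover, $\|H_{i,k+1}(x)-H_i\|\le L$ for all $x$, and $Y$ has the conditional law of $X_{k+1}$. The conditional expected error of the answer is thus at most $5L\sqrt d\,a+e$.

The expected sum of the first $N$ errors is consequently at most $N(5L\sqrt d\,a+nL\sqrt{d/K})$. Choose $a$ and $K$ so that this is at most $\delta\nu$, and apply Markov's inequality.
\end{proof}

\section*{Appendix B: Proof of Theorem~\ref{thm:sketch}}
Each test is followed by an update or by a coin toss, so there are at most $np+Q$ tests. The number of calls is at most $2J(np+Q)$. This gives the stated bound, since $p,J=O(\Lambda)$ and $Q=O(d\Lambda^3/\gamma^2)$.

For the analysis, replace every answer that violates \eqref{eq:accurate} by the exact product. By Lemma~\ref{lem:prod}, this changes the run with probability at most $\delta/4$. We also condition on the set-up, so the $H_i$ are fixed. Put
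\[
G_i=H_i+\nu I,\qquad G=\mu I+\frac1n\sum_iG_i,
\]
and let $R=G_i-C$ during visit $i$. At all times $B\succeq\mu I$ and $w\le W$. Every request has $\|v\|_B=1$, and hence $\|v\|\le\mu^{-1/2}$. We need three lemmas.

\begin{lemma}\label{lem:psd}
Throughout visit $i$, we have $0\preceq R\preceq G_i$.
\end{lemma}
\begin{proof}
The upper bound holds because $C\succeq0$. We show by induction that $R\succeq\nu_qI$ after $q\le Q$ updates of this visit, where $\nu_q=(1-q/Q)\nu$. The case $q=0$ is clear.

Let $R'=R-\nu_qI\succeq0$ and consider the next update. By \eqref{eq:accurate}, $y=R'v+e$ with $\|e\|\le2\nu/\sqrt\mu$. Since $t\ge\tau/W\ge2\nu/\mu$,
\[
v^TR'v\le\|v\|_B\|y\|_{B^{-1}}+2\nu/\mu\le2t.
\]
The Cauchy--Schwarz inequality gives $R'vv^TR'\preceq(v^TR'v)R'$. Therefore
\[
\frac{yy^T}{4t}\preceq\frac{2R'vv^TR'+2ee^T}{4t}\preceq R'+\frac{2\nu^2W}{\mu\tau}I\preceq R'+\frac\nu QI.
\]
After the update, $R\succeq\nu_{q+1}I$.
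\end{proof}

\begin{lemma}\label{lem:test}
With probability at least $1-\delta/4$, we have $wR\preceq2\tau B$ at every coin toss.
\end{lemma}
\begin{proof}
Consider a test at whose start the matrix $A=wB^{-1/2}RB^{-1/2}$ has an eigenvalue larger than $2\tau$. Let $\xi$ be a corresponding unit eigenvector and put $a=(2/3)^J$. The random starting vector satisfies $|\xi^Tu|\ge a$ except with probability at most $a\sqrt d$. We show that in this case the test makes an update.

At any step of the test, write $u=B^{1/2}v$ and $z=wB^{-1/2}y$. Then $\|z\|=wt$ and
\[
\|z-Au\|\le2\nu W/\mu\le a\tau/2.
\]
If $|\xi^Tu|\ge a$, it follows that $|\xi^Tz|\ge\frac32\tau|\xi^Tu|$. If there is no update, then $\|z\|<\tau$, so the next unit vector $u^+=z/\|z\|$ satisfies $|\xi^Tu^+|>\frac32|\xi^Tu|$. This cannot happen $J$ times in succession. A union bound over at most $np+Q$ tests finishes the proof.
\end{proof}

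\begin{lemma}[{\cite[Theorem 1.2]{tropp}}]\label{lem:freedman}
Let $Y_1,\dots,Y_n$ be symmetric $d\times d$ martingale differences, and let $\E_{i-1}$ denote expectation given the past of $Y_i$. Suppose $\|Y_i\|\le\beta$ and $\sum_i\E_{i-1}Y_i^2\preceq\beta I$ almost surely. Then
\[
\Pr\Big(\max_k\Big\|\sum_{i\le k}Y_i\Big\|\ge s\Big)\le2d\exp\Big(-\frac{s^2}{2\beta(1+s/3)}\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
Let $\xi_{i,l}$ be the coin at level $l$ of visit $i$, with value $+1$ for heads and $-1$ for tails. Define
\[
X_{i,l}=wG^{-1/2}RG^{-1/2},
\]
evaluated just before this toss. We set $X_{i,l}=0$ instead if the toss does not take place or if the displayed matrix has norm larger than $4\tau$. Put $Y_i=\sum_{l<p}\xi_{i,l}X_{i,l}$.

Each coin is independent of everything before it. Hence the $Y_i$ are martingale differences with $\|Y_i\|\le4\tau p$, and the cross terms in $\E_{i-1}Y_i^2$ vanish. Level $l$ is reached with conditional probability at most $2^{-l}$, and has weight $2^l/n$. By Lemma~\ref{lem:psd},
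\[
\E_{i-1}Y_i^2=\sum_{l<p}\E_{i-1}X_{i,l}^2\preceq4\tau\sum_{l<p}\E_{i-1}X_{i,l}\preceq\frac{4\tau p}nG^{-1/2}G_iG^{-1/2}.
\]
The sum over $i$ is at most $4\tau pI$. Lemma~\ref{lem:freedman} with $\beta=4\tau p$ shows that
\begin{equation}\label{eq:mart}
\max_k\Big\|\sum_{i\le k}Y_i\Big\|\le\gamma/2,
\end{equation}
except with probability at most $2d\exp(-\gamma^2/(35\tau p))=\delta/4$. Also, some visit has $p$ heads with probability at most $n2^{-p}\le\delta/4$. We exclude these two events and the exceptional event of Lemma~\ref{lem:test}. Together with the replacement of inaccurate answers, this costs probability at most $\delta$.

During visit $i$, consider
\[
\Sigma=B+wR+\frac1n\sum_{j>i}G_j\succeq B.
\]
Initially $\Sigma=G$. An update leaves $\Sigma$ unchanged, and a toss adds $\xi_{i,l}wR$ to it. We claim that no $X_{i,l}$ is set to zero because of its norm. Suppose this holds for all tosses so far. Then $G^{-1/2}\Sigma G^{-1/2}-I$ is $\sum_{j<i}Y_j$ plus at most $p$ terms of norm at most $4\tau$. By \eqref{eq:mart},
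\[
B\preceq\Sigma\preceq(1+\gamma/2+4\tau p)G\preceq2G.
\]
At the next toss, Lemma~\ref{lem:test} gives $wR\preceq2\tau B\preceq4\tau G$. This proves the claim by induction, and shows that $B\preceq2G\preceq6LI$ at all times.

An update multiplies $\det B$ by $1+wt/4\ge1+\tau/4\ge e^{\tau/8}$. The number of updates is therefore at most $(8d/\tau)\ln(6\kappa)<Q$, and the algorithm does not stop early. Every visit ends with tails, so the final $\Sigma$ equals $B$. Now \eqref{eq:mart} gives
\[
(1-\gamma/2)G\preceq B\preceq(1+\gamma/2)G.
\]
Since $G=H+(\mu+\nu)I$ and $\nu\le\gamma\mu/4$, this implies \eqref{eq:spectral}.
\end{proof}

\section*{Appendix C: Proofs of Theorem~\ref{thm:sc}, Corollary~\ref{cor:sc} and Theorem~\ref{thm:nsc}}
\begin{proof}[Proof of Theorem~\ref{thm:sc}]
The call counts follow from Theorem~\ref{thm:sketch} and Lemma~\ref{lem:kat}; line 6 costs $O(n)$ further calls per epoch.

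Let $M$ be as in Definition~\ref{def:adm}. Almost everywhere, $M\preceq\nabla^2f+\mu I\preceq\varrho M$. Integrating against $\pi$ gives $M\preceq H+\mu I\preceq\varrho M$. Hence, with probability at least $1-\delta$, we have $\frac12M\preceq B\preceq\frac32\varrho M$. Fix such a $B$. Then
\[
\mu I+\frac1{3\varrho}M\preceq P\preceq\mu I+M.
\]
By the left inequality, every $f_i$ is $\widehat\kappa$-smooth in $\|\cdot\|_P$.

The functions $F(x)-\frac12x^T(M-\mu I)x$ and $F(x)-\frac\mu2\|x\|^2$ are convex. Combining them with weights $\frac13$ and $\frac23$ shows that $F(x)-\frac16x^T(M+\mu I)x$ is convex. Thus $F$ is $\frac13$-strongly convex in $\|\cdot\|_P$.

Let $y=\tx^{s-1}$. Evaluating $F_s$ at $(y+x^*)/2$ gives
\[
\min F_s\le\frac{F(y)+F^*}2-\frac1{24}\|y-x^*\|_P^2+\frac1{24}\|y-x^*\|_P^2=\frac{F(y)+F^*}2.
\]
The regularizer of $F_s$ is $\frac13$-strongly convex in $\|\cdot\|_P$, so Lemma~\ref{lem:kat} applies. In both cases of line 6, $F(\tx^s)\le F_s(x^s)$. Conditionally on the earlier epochs, we obtain
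\[
\E F(\tx^s)\le\frac{F(y)+\min F_s}2\le F^*+\frac34\,(F(y)-F^*).
\]
Induction on $s$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sc}]
Take $\delta=1/20$ and $S=\lceil\log_{4/3}(20/\epsilon)\rceil$, and apply Markov's inequality. For (a), use $\chi=n\varrho$. For (b), use $(\varrho,\chi)=(1,n)$. For (c), let $\|\cdot\|_{M'}$ be the norm in question. Then $M=M'+\mu I$ shows that $(\kappa_*,\kappa_*)$ is admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nsc}]
The function $F_\mu=F+\frac\mu2\|\cdot-\tx^0\|^2$ is $\mu$-strongly convex. It satisfies $F\le F_\mu$, $\min F_\mu\le F^*+\epsilon/2$ and $F_\mu(\tx^0)-\min F_\mu\le\Delta$. It is therefore enough to minimize $F_\mu$ to relative accuracy $\epsilon/(2\Delta)$. Apply Theorem~\ref{thm:sc} with $\kappa=LR^2/\epsilon$, as in the preceding proof.
\end{proof}

\section*{Appendix D: Proof of Theorem~\ref{thm:lower}}
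All instances below have $r=0$ and starting point $0$, and can be rescaled to any prescribed $L$. By averaging over the randomness of the algorithm, it suffices to give a random instance on which every deterministic algorithm with $T$ calls fails with probability greater than $1/10$. We extend algorithms arbitrarily to answers that arise outside the class. In our instances, $f_i(x)$ is determined by $x$ and $\nabla f_i(x)$ together with the known linear term, if there is one. The letter $c$ denotes positive absolute constants, and $\epsilon\le\epsilon_0=6000^{-2}$.

\begin{lemma}\label{lem:n}
$T^*>n/2$.
\end{lemma}
\begin{proof}
Choose $j\in\{1,\dots,n\}$ and $s\in\{-1,1\}$ uniformly. Let $f_i(x)=\frac\mu2\|x\|^2$ for $i\ne j$, and $f_j(x)=\frac\mu2\|x\|^2+sx_1$. An algorithm with at most $n/2$ calls misses $j$ with probability at least $1/2$. In that case its output $x$ is independent of $s$, so $F(x)\ge F(0)$ with conditional probability at least $1/2$.
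\end{proof}

\begin{lemma}\label{lem:goe}
If $\kappa\ge3$, then $T^*\ge c\,n\min\{d,\ \ell/\log(2nd)\}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:n}, we may assume $d\ge4$. Let $Z_1,\dots,Z_n$ be independent GOE matrices. That is, they are symmetric, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. Put
\[
\sigma=(20nd^2)^{-1/2},\qquad H_i=2I+\sigma Z_i,\qquad f_i(x)=\tfrac12x^TH_ix-e_1^Tx.
\]
Let $\mathcal G$ be the event that $I\preceq H_i\preceq3I$ for all $i$. Since $\E\sum_i\|\sigma Z_i\|_F^2\le1/10$, we have $\Pr(\mathcal G)\ge9/10$. On $\mathcal G$, the instance belongs to the class, $x^*=H^{-1}e_1$, $\|x^*\|\ge1/3$, and $F(0)-F^*\le1/2$.

Let $V_i(t)$ be the span of the points submitted to $f_i$ in the first $t$ calls. Given these calls and their answers, $Z_i$ is known on $V_i(t)$, and the compressions of the $Z_i$ to $V_i(t)^\perp$ are independent GOE matrices. This follows by induction from rotation invariance and independence of the entries.

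\emph{An anti-concentration bound.} Let an index $i$ and a unit vector $u\perp V:=V_i(t)$ be determined by the first $t$ answers. We claim that, for $\eta>0$ and $0<a\le1/6$,
\begin{equation}\label{eq:anti}
\Pr\big(\mathcal G,\ \dist(x^*,V)\ge\eta,\ |u^Tx^*|\le a\eta\big)\le5na/\sigma.
\end{equation}
Let $x'$ be the stationary point of $F$ on $u^\perp$, with $x'=0$ if there is no unique such point. Put $\zeta=u^T(Hx'-e_1)$. On $\mathcal G$, we have $x^*=x'-\zeta H^{-1}u$, so $|\zeta|\le3|u^Tx^*|$ and $\|x^*-x'\|\le|\zeta|$. The event in \eqref{eq:anti} therefore implies $|\zeta|\le3a\eta$ and $\dist(x',V)\ge\eta/2$.

Condition on the first $t$ answers, on all $Z_j$ with $j\ne i$, and on the compression of $Z_i$ to $u^\perp$. This fixes $x'$. The projection of $Z_iu$ onto $V^\perp\cap u^\perp$ remains standard Gaussian. Hence $\zeta$ is Gaussian with standard deviation $(\sigma/n)\dist(x',V)$. Bounding its density gives \eqref{eq:anti}.

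\emph{Iteration.} Put $h=\lceil n/2\rceil$ and $K=\lceil T/h\rceil$, and pad the run to $Kh$ calls. Suppose $Kh\le nd/6$, so that $K+1\le d$. Let $x_t$ be the $t$-th submitted point, and let $x_{Kh+1}$ be the output. Call $i$ \emph{light} at time $t$ if $\dim V_i(t)\le d/3$. At every time, fewer than $n/2$ indices are not light.

Put $a=\sigma/(13n^2d)$. For $0\le j\le K$, let $\mathcal E_j$ be the event that
\[
\dist\big(x^*,\ V_l(jh)+\operatorname{span}\{x_{jh+1}\}\big)\ge a^{j+1}/3\qquad\text{for all $l$ light at time $jh$}.
\]
For $j\ge1$, choose an index $i$ that is light at time $jh$ and is not used in calls $(j-1)h+2,\dots,jh$. Such an index exists because $h-1<n/2$. On $\mathcal E_{j-1}$, it satisfies $\dist(x^*,V_i(jh))\ge a^j/3$. For $j=0$, the same inequality holds on $\mathcal G$ with $i=1$.

For each light $l$, choose a unit vector $u$ orthogonal to $V_i(jh)+V_l(jh)+\operatorname{span}\{x_{jh+1}\}$. This is possible because $2d/3+1<d$, and the choice depends only on the first $jh$ answers. Apply \eqref{eq:anti} with $\eta=a^j/3$, and sum over $j$ and $l$. We obtain
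\[
\Pr(\mathcal G\cap\mathcal E_K)\ge\frac9{10}-\frac{5n^2da}\sigma>\frac12.
\]
On this event the relative gap of the output is at least $a^{2K+2}/9$.

Take the instance conditioned on $\mathcal G$. A successful algorithm must have $Kh>nd/6$ or $a^{2K+2}\le9\epsilon$. The lemma follows, since $\ln(1/a)=O(\log(2nd))$ and, by Lemma~\ref{lem:n}, $(K+1)h\le T+2n\le5T$.
\end{proof}

Let $\mathcal W(m,q)$ be the law of $XX^T$, where $X$ is an $m\times(m+q)$ standard Gaussian matrix. We use two classical facts~\cite[Section 3.2]{muirhead}. If $S\sim\mathcal W(m,q)$ and $b\ne0$ is fixed, then $\|b\|^2/(b^TS^{-1}b)$ is chi-squared with $q+1$ degrees of freedom. Moreover, in any fixed orthonormal basis,
\begin{equation}\label{eq:wishart}
S=\begin{pmatrix}s&\sqrt s\,g^T\\ \sqrt s\,g&gg^T+S'\end{pmatrix},
\end{equation}
where $s$ is chi-squared with $m+q$ degrees of freedom, $g\sim N(0,I_{m-1})$, $S'\sim\mathcal W(m-1,q)$, and these three are independent.

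\begin{lemma}\label{lem:block}
Let $k\ge20$, $q\ge4$, $A\sim\mathcal W(k,q)$ and $\phi(x)=\frac12x^TAx-e_1^Tx$. Let $V$ be the span of $t\le k/2$ orthonormal vectors, each chosen after seeing the products of $A$ with the earlier ones. Then $\Gamma=\min_V\phi-\min\phi$ satisfies $\E[1/\Gamma]\le3q\,e^{9qt/k}$.
\end{lemma}
\begin{proof}
We first note that, for $g\sim N(0,I_j)$ with $j\ge5$ and fixed $z$,
\begin{equation}\label{eq:inverse}
\E\|z+g\|^{-2}\le\frac1{j-4+\|z\|^2}.
\end{equation}
Indeed, the left side equals $\E[1/(j-2+2N)]$, where $N$ is Poisson with mean $\lambda=\|z\|^2/2$. With $\alpha=(j-4)/2$, the bound follows from
\[
1=\alpha\,\E\frac1{\alpha+N}+\lambda\,\E\frac1{\alpha+N+1}\ge(\alpha+\lambda)\,\E\frac1{\alpha+N+1}.
\]

At an intermediate stage, let $V$ be the current span and $m=\dim V^\perp$. Let $x_V$ minimize $\phi$ on $V$, and put $b=e_1-Ax_V\in V^\perp$. Let $S$ be the Schur complement of $A$ on $V^\perp$. By \eqref{eq:wishart} and induction, $S\sim\mathcal W(m,q)$ given the products seen so far.

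Let $v\in V^\perp$ be the next direction and write $b=\beta v+b_\perp$ with $b_\perp\perp v$. In the notation of \eqref{eq:wishart}, the new residual is $b^+=b_\perp-\beta g/\sqrt s$. By \eqref{eq:inverse},
\[
\E\big[\|b^+\|^{-2}\bigm|s\big]\le\frac{s}{(m-5)\beta^2+s\|b_\perp\|^2}.
\]
The right side is concave in $s$, and $\E s=m+q$. Since $m-5\ge k/4$, we obtain, conditionally on the earlier products,
\[
\E\|b^+\|^{-2}\le\frac{m+q}{m-5}\,\|b\|^{-2}\le e^{9q/k}\|b\|^{-2}.
\]
Initially $\|b\|=1$. At the end $\Gamma=\frac12b^TS^{-1}b$, so $\E[1/\Gamma]=2(q+1)\,\E\|b\|^{-2}\le3q\,e^{9qt/k}$.
\end{proof}

\begin{lemma}\label{lem:wishart}
If $\kappa\ge41^2n$, then $T^*\ge c\min\{d,\ \sqrt{n\kappa}\,\ell\}$.
\end{lemma}
\begin{proof}
Put $k=\lfloor d/n\rfloor$. By Lemma~\ref{lem:n}, we may assume $k\ge20$. Let
\[
q=\max\big\{4,\ \lceil41k\sqrt{n/\kappa}\,\rceil\big\}\le k,
\]
and draw $A_1,\dots,A_n\sim\mathcal W(k,q)$ independently. Call $A_i$ \emph{regular} if its spectrum lies in $[q^2/(134k),\,12k]$. This has probability at least $0.99$. Indeed, for the Gaussian factor $X$, \cite[Propositions 10.1, 10.3 and 10.4]{hmt} give
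\[
\Pr\big(\|X\|>2\sqrt k+\sqrt{k+q}\big)\le e^{-k/2},\qquad
\Pr\Big(\|X^\dagger\|>\frac{3e\sqrt{k+q}}{q+1}\Big)\le3^{-(q+1)}.
\]

Give each component its own block $x_{(i)}$ of $k$ coordinates. Set $f_i(x)=\frac12x_{(i)}^TA_ix_{(i)}-e_1^Tx_{(i)}$ if $A_i$ is regular, and $f_i(x)=\frac k2\|x_{(i)}\|^2$ otherwise. Add to $f_1$ the squared norm of the unused coordinates, multiplied by $k/2$. The components are $12k$-smooth, and $F$ is $q^2/(134kn)$-strongly convex. The ratio of these constants is at most $\kappa$.

Put $t=\lfloor20T/n\rfloor+1$ and suppose $t\le k/2$. For each $i$, consider the modified run in which $f_i$ is built from $A_i$ whether or not it is regular. Take the $i$-th blocks of the first $t$ points submitted to $f_i$, counting the output as a last submitted point. Extend their span adaptively to dimension $t$ if necessary. Lemma~\ref{lem:block}, applied conditionally on the other blocks, shows that the corresponding gap $\Gamma_i$ satisfies
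\begin{equation}\label{eq:gap}
\Gamma_i\ge e^{-9qt/k}/(300q)
\end{equation}
with probability at least $0.99$. If $A_i$ is regular, the modified run is the actual run.

By Markov's inequality, with probability at least $0.9$, at most $n/5$ blocks are irregular or violate \eqref{eq:gap}. At most $n/20$ components receive $t$ or more calls. Each remaining block contributes at least $\Gamma_i/n$ to the gap of the output, which is therefore at least $e^{-9qt/k}/(600q)$.

On the other hand, $\E[F(0)-F^*]\le1/(2(q-1))\le1/q$. So $F(0)-F^*\le10/q$ with probability at least $0.9$. With probability at least $0.8$, the relative gap is thus at least $e^{-9qt/k}/6000$.

A successful algorithm must therefore have $t>k/2$ or $t\ge k\ell/(18q)$. The lemma follows, since $k/q\ge\min\{k/4,\sqrt{\kappa/n}/82\}$ and, by Lemma~\ref{lem:n}, $nt\le22T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
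For the upper bound, the first term of $\Psi$ is attained by Algorithm~\ref{alg:main} with $P=\mu I$, $\widehat\kappa=\kappa$ and no sketch. The second is attained by Corollary~\ref{cor:sc}(b). For the third, $n(d+1)$ calls determine all the components.

For the lower bound, Lemma~\ref{lem:goe} gives $T^*\ge cn\min\{d,\ell\}/\log(2nd)$. This suffices if $\ell\ge d$ or $\kappa<41^2n$, since then $\Psi\le42n\min\{d,\ell\}$. In the remaining case, $\Psi\le n\ell+\min\{d,\sqrt{n\kappa}\,\ell\}$, and we combine Lemmas~\ref{lem:goe} and~\ref{lem:wishart}.
\end{proof}

\section*{Appendix E: Proof of Proposition~\ref{prop:local}}
\begin{proof}
At the current point $x$, let $\mathcal B=\{u:|u-x|\le R_0\}$. Run Algorithm~\ref{alg:sketch} with $\gamma=1/2$, $\delta=1/(10S)$, and $b$ so small that $x+[-b,b]^d\subseteq\mathcal B$. Compute $\nabla f(x)$ with $n$ calls, and move to
\[
x^+=\arg\min_{u\in\mathcal B}\big\{\nabla f(x)^T(u-x)+2\|u-x\|_B^2+r(u)\big\}.
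\]
With probability at least $9/10$, all $S$ sketches satisfy \eqref{eq:spectral}. The stability assumption then gives
\[
\tfrac13B\preceq\nabla^2f(u)+\mu I\preceq4B\qquad(u\in\m\mathcal B).
\]
By the upper inequality and convexity of $f$, we have $F(x^+)\le F(u)+2\|u-x\|_B^2$ for all $u\in\mathcal B$. Averaging the lower inequality with Assumption~\ref{as:sc} shows that $F$ is $\frac16$-strongly convex in $\|\cdot\|_B$ on $\mathcal B$.

Put $\alpha=\min\{1,R_0/D\}$, $v=x+\alpha(x^*-x)\in\mathcal B$ and $u=x+t(v-x)$ with $t=1/25$. Since $2t^2=t(1-t)/12$,
\[
F(x^+)\le(1-t)F(x)+tF(v)\le F(x)-\frac\alpha{25}\,(F(x)-F^*).
\]
In particular, the iterates stay in the initial sublevel set. After $S$ steps, the relative gap is at most $e^{-\alpha S/25}\le\epsilon$.
\end{proof}

\end{document}
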